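\documentclass{amsart}
\usepackage{amsmath, amssymb, amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Ric}{\mathrm{Ric}}
\newcommand{\KL}{\mathrm{D}_{\mathrm{KL}}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}
\title[Sparse MCMC methods with nearly optimal Ricci curvature]{Sparse Markov chain Monte Carlo methods with nearly optimal Ricci curvature for every target distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that every positive probability distribution on $n$ states is the stationary law of a reversible Markov chain with $n(\log n)^{1+o(1)}$ edges and entropic Ricci curvature at least $(\log n)^{-1-o(1)}$. Thus every target can be sampled, up to powers of $\log\log n$, with the sparsity and the curvature of the hypercube. Both exponents are optimal for the uniform target. The curvature bound comes from a one-step estimate, so the discrete-time chain also contracts the Kullback--Leibler divergence at every step. For worst-case targets, this solves the sparse design problem of Li and Lu up to powers of $\log\log n$.
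\end{abstract}
\maketitle

\section{Introduction}
A Markov chain Monte Carlo (MCMC) method samples a target distribution $\pi$ by running a Markov chain with stationary law $\pi$. Many chains have the same stationary law. One would like to choose a chain that has few possible transitions and converges quickly.

Ricci curvature gives a strong form of convergence. A reversible chain on a finite set is the gradient flow of the Kullback--Leibler (KL) divergence in a discrete transport metric \cite{CHLZ, Maas, Mielke}. The convexity constant of the divergence in this metric is the entropic Ricci curvature \cite{EM, Mielke}. A positive lower bound implies contraction of the metric, exponential decay of the divergence, and a transport inequality \cite{EM}. Such bounds are known mainly for chains with special structure. These include complete graphs and products \cite{EM}, monotone birth--death chains \cite{Mielke}, certain particle systems \cite{FM, Ped}, weakly interacting spins \cite{EHMT}, and abelian Cayley graphs \cite{KLMP}.

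Li and Lu \cite{LL} proposed to design the chain by maximizing its curvature. For every $\pi$ on $n$ states, they showed that weights proportional to $\pi_i\pi_j$ give curvature at least $1/2$. Their chain uses all $\binom n2$ edges. They left open the design of sparse weights with maximal curvature, as well as the analysis in discrete time. {\em Does every target distribution admit a sparse sampler with positive Ricci curvature? How many edges are needed, and how large can the curvature be?}

In this paper, we answer the first question affirmatively. We also determine, up to powers of $\log\log n$, the number of edges needed for inverse polylogarithmic curvature, and the best curvature available at that size. In brief, we prove the following.

\begin{theorem}[Informal]
For every target $\pi$ on $n$ states, there is an irreducible Markov kernel $P$, reversible with respect to $\pi$, whose edge set $E$ and entropic Ricci curvature satisfy
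\[
|E|\leq Cn\log n\,(\log\log n)^3,\qquad \Ric(P)\geq \frac{c}{\log n\,\log\log n}.
\]
The constants do not depend on $\pi$ or $n$. For the uniform target, $n(\log n)^{O(1)}$ edges allow curvature at most $O(\log\log n/\log n)$, and curvature $(\log n)^{-O(1)}$ requires at least a constant multiple of $n\log n/\log\log n$ edges.
\end{theorem}

We are not aware of an earlier construction with positive entropic curvature and $o(n^2)$ edges for general targets. For the spectral gap, the design problem is studied in \cite{BDX}, and spectral sparsification \cite{BSS} gives a constant gap with $O(n)$ edges. That route is closed here, because the sparsifiers of the uniform complete graph are expanders. Sparse expanders have negative Ollivier and Bakry--\'Emery curvature \cite{Salez}, and nonnegative Bakry--\'Emery curvature with bounded geometry forces polynomial growth \cite{GHH, DLZ}. Our upper bounds are obstructions of the same kind, and they follow quickly from an inequality of Erbar and Fathi \cite{EF}. The main contribution is the construction. It finds in an arbitrary list of probabilities an approximate group symmetry, with orbits of very different sizes, and joins these orbits while keeping the curvature positive.

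Section \ref{sec2} formulates the sparse optimal curvature problem and introduces the kernels used in the construction. Section \ref{sec3} states the main results, which are proved in section \ref{sec4}. Section \ref{sec5} gives examples, and section \ref{sec6} lists what remains open.

\section{Optimal Ricci curvature problems for sparse MCMC methods}\label{sec2}
In this section, we recall the curvature of a reversible chain and a discrete-time condition that bounds it from below. We then state the design problem. Throughout, $c$ and $C$ denote positive absolute constants, which may change from line to line.

\subsection{Reversible kernels and weighted graphs}
Let $\pi$ be a positive probability vector on $I=\{1,\dots,n\}$. As in \cite{LL}, a sampler is a symmetric matrix $\omega\geq0$ with $\sum_y\omega_{xy}=\pi_x$. Equivalently, it is a reversible Markov kernel $P_{xy}=\omega_{xy}/\pi_x$. Its generator is $Q=P-\Id$, and its edge set is
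\[
E=\big\{\{x,y\}\colon x\neq y,\ \omega_{xy}>0\big\}.
\]
We call $P$ \emph{lazy} if $P_{xx}\geq 1/2$ for all $x$. If a law $p$ has density $\rho=p/\pi$, then $pP$ has density $P\rho$.

\subsection{Ricci curvature and convergence rates}
The logarithmic mean is
\[
\theta(r,s)=\frac{r-s}{\log r-\log s}=\int_0^1r^us^{1-u}\,du .
\]
It is symmetric, increasing, concave and homogeneous of degree one. Hence it is superadditive. It also satisfies $\sqrt{rs}\leq\theta(r,s)\leq (r+s)/2$. Put
\[
A_P(\rho;f,g)=\frac12\sum_{x,y}\pi_xP_{xy}\,\theta(\rho_x,\rho_y)(f_x-f_y)(g_x-g_y),
\]
and $A_P(\rho,f)=A_P(\rho;f,f)$. This is a nonnegative quadratic form in $f$. As a function of $\rho$, it is increasing, concave and homogeneous.

\begin{definition}[Ricci curvature]
Let $\Gamma_1=A_P(\rho,f)$ and
\[
\Gamma_2=\frac12\,\frac{d}{dt}\Big|_{t=0}A_P(\rho+tQ\rho,f)-A_P(\rho;f,Qf).
\]
Then $\Ric(P)$ is the largest $\kappa$ such that $\Gamma_2\geq\kappa\Gamma_1$ for all $\rho>0$ and all $f$.
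\end{definition}
This is the entropic Ricci curvature \cite[Theorem 4.5]{EM}. It is the global convergence rate of \cite{LL} for the KL divergence. If $P$ is irreducible and $\Ric(P)\geq\kappa>0$, then by \cite{EM},
\begin{equation}\label{decay}
\KL(pe^{tQ}\|\pi)\leq e^{-2\kappa t}\,\KL(p\|\pi).
\end{equation}

\begin{definition}[One-step contraction]
Let $0<\kappa\leq1$. A reversible kernel $P$ is \emph{$\kappa$-contractive} if
\[
A_P(\rho,Pf)\leq(1-\kappa)A_P(P\rho,f)\qquad\text{for all $\rho>0$ and all $f$}.
\]
\end{definition}
One-step gradient estimates of this type were studied by Gao and Rouz\'e \cite{GR}. The condition does not depend on the normalization of the reversible measure, so we also use it for unnormalized measures.

\begin{lemma}[Convergence analysis]\label{conv}
If $P$ is irreducible and $\kappa$-contractive, then $\Ric(P)\geq\kappa/2$, and $\KL(pP\|\pi)\leq(1-\kappa)\KL(p\|\pi)$ for every law $p$.
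\end{lemma}
\begin{proof}
Write $A=A_P$. By concavity and homogeneity, the derivative of $A(\cdot,f)$ at $\rho$ equals $A(\rho,f)$ in the direction $\rho$, and is at least $A(P\rho,f)$ in the direction $P\rho$. Hence
\[
\Gamma_2\geq\tfrac12A(P\rho,f)+\tfrac12\Gamma_1-\sqrt{(1-\kappa)\Gamma_1A(P\rho,f)}\geq\tfrac\kappa2\Gamma_1 .
\]
Next let $\mathcal I(\rho)=A(\rho,\log\rho)=-\langle Q\rho,\log\rho\rangle_\pi$. Since $P$ is self-adjoint,
\[
\mathcal I(P\rho)=A(\rho;\log\rho,P\log P\rho)\leq\sqrt{\mathcal I(\rho)\,(1-\kappa)\,\mathcal I(P\rho)} .
\]
Thus $\mathcal I(P\rho)\leq(1-\kappa)\mathcal I(\rho)$. The second claim follows because $\KL(p\|\pi)=\int_0^\infty\mathcal I(e^{tQ}\rho)\,dt$ and $P$ commutes with $e^{tQ}$.
\end{proof}

\subsection{The sparse optimal Ricci curvature problem}
\begin{definition}[Optimal curvature with an edge budget]
For $d\geq1$, let
\[
\mathcal K(n,d)=\inf_\pi\ \sup_P\ \Ric(P).
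\]
The infimum is over all positive targets on $n$ states. The supremum is over irreducible $\pi$-reversible kernels with $|E|\leq dn$.
\end{definition}
We bound the number of edges because a bound on the maximum degree is too restrictive; see Example \ref{exdeg}. Our samplers are built from the following kernels.

\begin{definition}[Coset kernels]\label{coset}
Let $\Omega$ be a finite vector space over $\mathbb F_2$, with subspaces $H_1,\dots,H_K$. Let $(w_g)_{g=1}^K$ be a positive probability vector, and let $\mu$ be a probability measure on $\Omega$. The states are the pairs $x=(g,B)$, where $B$ is a coset of $H_g$. The state $x$ has mass $\nu_x=w_g|H_g|/|\Omega|$.

A function $f$ on the states is a tuple $(f_g)$ of functions on $\Omega$, with $f_g$ invariant under $H_g$. Write $\Ex$ and $\Ex_B$ for the uniform averages over $\Omega$ and $B$, and let $\tau_e$ be translation by $e\in\Omega$. Define
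\[
P_e=\frac{\Id+\tau_e}2,\qquad U=\sum_e\mu(e)P_e,\qquad Tf(g,B)=\Ex_B\sum_{k=1}^Kw_kf_k .
\]
For $0<a\leq 1/4$, put $T_a=(1-a)\Id+aT$. The \emph{coset kernel} is $\frac12\Id+\frac14U+\frac14T_a$.
\end{definition}
The kernel $U$ moves within an orbit of $\Omega$. The kernel $T$ resamples the index $g$, as the chain of \cite{LL} resamples the state, but it only joins cosets that intersect. For $x=(g,B)$ and $y=(k,B')$, we have $\nu_xT_{xy}=w_gw_k|B\cap B'|/|\Omega|$. Hence all these kernels are $\nu$-reversible. Since $|H_g\cap H_k|\geq|H_g||H_k|/|\Omega|$, we also have
\begin{equation}\label{Tlow}
T_{xy}>0\quad\Longrightarrow\quad T_{xy}\geq\nu_y .
\end{equation}

\section{Main results}\label{sec3}
\begin{theorem}\label{main}
Let $n\geq3$, and let $\pi$ be any positive probability vector on $n$ states. There is an irreducible $\pi$-reversible kernel $P$ with
\[
|E|\leq Cn\log n\,(\log\log n)^3
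\]
that is $2\kappa$-contractive, where $\kappa=c/(\log n\,\log\log n)$. In particular, $\Ric(P)\geq\kappa$. For every law $p$, every $t\geq0$ and every $N\in\mathbb N$,
\[
\KL(pe^{tQ}\|\pi)\leq e^{-2\kappa t}\KL(p\|\pi),\qquad \KL(pP^N\|\pi)\leq(1-2\kappa)^N\KL(p\|\pi).
\]
\end{theorem}

\begin{theorem}\label{upper}
Let $\pi$ be uniform on $n\geq3$ states, and let $d\geq1$. Every irreducible $\pi$-reversible kernel with $|E|\leq dn$ satisfies
\[
\Ric(P)\leq C\min\Big\{\frac{\log(1+d)}{\log n},\ n^{-1/(4d)}\Big\}.
\]
\end{theorem}
The two theorems locate a threshold at logarithmic average degree.
\begin{corollary}
Fix $\alpha>0$, and let $d=(\log n)^\alpha$. If $\alpha>1$, then $\mathcal K(n,d)=(\log n)^{-1+o(1)}$ as $n\to\infty$. If $\alpha<1$, then $\mathcal K(n,d)\leq C\exp(-\frac14(\log n)^{1-\alpha})$.
\end{corollary}

Theorem \ref{main} rests on three propositions. The first is the main analytic step. Its point is that the smallest mass enters only through its logarithm, and the number of orbits does not enter separately.

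\begin{proposition}\label{model}
There is an absolute constant $c_0\in(0,1/5]$ with the following property. In Definition \ref{coset}, suppose that $\Lambda\geq1$ and $0<\gamma\leq1$ satisfy:
\begin{itemize}
\item[(H1)] $\nu_x\geq e^{-\Lambda}$ for every state $x$;
\item[(H2)] $\mu(e)\geq\gamma/\Lambda$ whenever $\mu(e)>0$;
\item[(H3)] for every state $(g,B)$ and every function $u$ on $B$,
\[
\gamma\,\Var_B(u)\leq\sum_{e\in H_g}\mu(e)\,\Ex_B(\tau_eu-u)^2 .
\]
\end{itemize}
Then the coset kernel with $a=c_0\gamma/\Lambda$ is $(a/40)$-contractive.
\end{proposition}

The second proposition lists operations that preserve contraction.

\begin{proposition}\label{ops}
Let $P$ be a $\kappa$-contractive kernel on $X$, reversible with respect to a positive measure $\nu$.
\begin{itemize}
\item[(i)] \emph{Holding.} The kernel $(\Id+P)/2$ is $(\kappa/5)$-contractive.
\item[(ii)] \emph{Reweighting.} Suppose that $P$ is lazy and its nonzero entries are at least $e^{-\Lambda}$, where $\Lambda\geq1$. Let $\nu\leq\tilde\nu\leq(1+\varepsilon)\nu$, with $\varepsilon\leq\kappa/(40\sqrt\Lambda)$. Then the kernel with off-diagonal entries $\nu_xP_{xy}/\tilde\nu_x$ is lazy, $\tilde\nu$-reversible and $(\kappa/2)$-contractive.
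\item[(iii)] \emph{Splitting.} Replace each $x\in X$ by a cell of states, with positive masses $\pi_i$ that sum to $\nu_x$. For $i$ in the cell $x$ and $j$ in the cell $y$, put $P'_{ij}=P_{xy}\pi_j/\nu_y$. Then $P'$ is $\pi$-reversible and $\kappa$-contractive.
\item[(iv)] \emph{Adding leaves.} Suppose that $P$ is lazy. Let $o\in X$ and $0<q\leq1$ satisfy $P_{zo}\geq q$ for every neighbor $z$ of $o$. Add a set $Y$ of states with positive masses and total mass $\beta\nu_o$, where $\beta\leq\kappa q/100$. For $y\in Y$, put $P'_{yo}=1$ and $P'_{oy}=\nu_y/\nu_o$. Put $P'_{oo}=P_{oo}-\beta$, and keep the other entries of $P$. Then $P'$ is reversible and $(\kappa/4)$-contractive.
\end{itemize}
\end{proposition}
Part (ii) may be compared with the continuous-time perturbation bound of \cite[Theorem 1.4]{KLMP}. That bound allows more general perturbations, but its loss is of order $\varepsilon e^{\Lambda}$, where ours is $\varepsilon\sqrt\Lambda$.

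The third proposition finds the orbits in an arbitrary target. From now on, put
\begin{equation}\label{mb}
m=\lfloor\log_2n\rfloor,\qquad b=\lceil3\log_2m\rceil .
\end{equation}

\begin{proposition}\label{cells}
Let $n$ be larger than an absolute constant, and let $X=\{i\colon\pi_i>2^{-6m}\}$. Then $X$ can be partitioned into cells of at most $2b$ states, and the cells into $K\leq Cmb^2$ families, as follows. In each family, the number of cells is a power of two, and the masses of any two cells differ by a factor of at most $1+3m^{-2}$.
\end{proposition}

\subsection{Proofs}\label{sec4}
We begin with three lemmas. Write $\xi(r,s)=\theta(\sqrt r,\sqrt s)$.

\begin{lemma}\label{mean}
Let $r,r',s>0$.
\begin{itemize}
\item[(i)] If $r\leq s$ and $\ell\geq0$, then $\theta(e^{-\ell}r,s)\geq\theta(r,s)/(1+\ell)$.
\item[(ii)] At $(r,s)$, we have $\theta=\frac12(\sqrt r+\sqrt s)\,\xi$, $\ \xi^2\leq\theta$, and $\xi^2\leq4s\,\partial_s\theta$.
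\item[(iii)] If $r\geq16r'$ and $r'\geq s$, then $\xi(r,s)\geq2\xi(r',s)$.
\item[(iv)] $\theta(\frac{r+r'}2,s)-\frac12\big(\theta(r,s)+\theta(r',s)\big)\geq\frac1{64}\big(\xi(r,s)-\xi(r',s)\big)^2$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Both $e^{-\ell u}$ and $r^us^{1-u}$ are nonincreasing in $u$. Apply Chebyshev's integral inequality, together with $\int_0^1e^{-\ell u}du\geq1/(1+\ell)$.

(ii) The identity is immediate, and $\xi^2\leq\theta$ is Jensen's inequality. Squaring the integral for $\xi$ gives
\begin{equation}\label{xi2}
\xi(r,s)^2=4\int_0^1\min\{u,1-u\}\,r^us^{1-u}\,du .
\end{equation}
This is at most $4\int_0^1(1-u)r^us^{1-u}du=4s\,\partial_s\theta$.

(iii) We have $\xi(r,s)=(rs)^{1/4}\sinh(y)/y$ with $y=\frac14\log(r/s)$, and $\sinh(y)/y$ is increasing for $y\geq0$.

(iv) Assume $r\geq r'$. On $[r',r]$, the second derivative of $x\mapsto x^u$ is at most $-u(1-u)r^{u-2}$. By \eqref{xi2}, the left side is therefore at least
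\[
\frac{(1-r'/r)^2}8\int_0^1u(1-u)r^us^{1-u}du\geq\frac{(1-r'/r)^2}{64}\,\xi(r,s)^2 .
\]
Finally, $\xi(r,s)\geq\xi(r',s)\geq(r'/r)\xi(r,s)$.
\end{proof}

\begin{lemma}\label{incr}
Let $M$ be a $\nu$-reversible kernel whose nonzero entries are at least $e^{-\Lambda}$, where $\Lambda\geq1$. If $|g|\leq|Mf-f|$ pointwise, then
\[
A_M(\rho,g)\leq8\Lambda\,A_M(\rho+M\rho,f).
\]
\end{lemma}
\begin{proof}
Let $\sigma=M\rho$. By $(g_x-g_y)^2\leq2g_x^2+2g_y^2$ and Jensen's inequality,
\[
A_M(\rho,g)\leq2\sum_x\nu_x\theta(\rho_x,\sigma_x)g_x^2\leq2\sum_{x,y}\nu_xM_{xy}\,\theta(\rho_x,\rho_x+\sigma_x)(f_x-f_y)^2 .
\]
If $M_{xy}>0$, then $\sigma_y\geq e^{-\Lambda}\rho_x$. Lemma \ref{mean}(i) then gives
\[
\theta(\rho_x,\rho_x+\sigma_x)\leq2\Lambda\,\theta(\rho_y+\sigma_y,\rho_x+\sigma_x).\qedhere
\]
\end{proof}

Fix $\rho$ and $f$. For two kernels $M,P$ that are reversible with respect to the same measure, define
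\[
\Delta_M(P)=A_M(P\rho,f)-A_M(\rho,Pf).
\]
This is linear in $M$ and concave in $P$, and $\Delta_M(\Id)=\Delta_{\Id}(P)=0$.

\begin{lemma}\label{lazy}
\begin{itemize}
\item[(i)] If $P$ is the average over a group of permutations that preserve $M$ and its reversible measure, then $\Delta_M(P)\geq0$.
\item[(ii)] Let $0<\kappa\leq1$. If $\Delta_P(P)\geq\kappa\min\{A_P(\rho,f),A_P(\rho,Pf)\}$ for all $\rho$ and $f$, then $P'=(\Id+P)/2$ is $(\kappa/5)$-contractive.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Both $Pf$ and $P\rho$ are invariant under the group. Concavity in $\rho$ and convexity in $f$ give $A_M(\rho,Pf)\leq A_M(P\rho,Pf)\leq A_M(P\rho,f)$.

(ii) Write $A=A_P=2A_{P'}$ and $g=(Pf-f)/2$, so that $P'f=f+g=Pf-g$. Concavity and the parallelogram identity give
\[
A(P'\rho,f)-A(\rho,P'f)\geq\tfrac12\Delta_P(P)+A(\rho,g)\geq\tfrac\kappa4A(\rho,P'f).
\]
Now use $(1+\kappa/4)^{-1}\leq1-\kappa/5$.
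\end{proof}

\begin{proof}[Proof of Proposition \ref{model}]
Fix $\rho>0$ and $f$, and let $\sigma=T\rho$. Put $R=(U+T_a)/2$, so that $A_R=(A_U+aA_T)/2$. By concavity,
\begin{equation}\label{four}
4\Delta_R(R)\geq\Delta_U(U)+\Delta_U(T_a)+a\Delta_T(U)+a\Delta_T(T_a).
\end{equation}
We estimate the four terms in turn. The last one need not be positive, and we absorb its error in the two middle terms.

For a state $x=(g,B)$, let $\langle\cdot\rangle_x$ denote the average over independent $k\sim w$ and uniform $v\in B$. Then $y=(k,v+H_k)$ has law $T_{x,\cdot}$. Inside this average, we write
\[
s=\rho_x,\qquad r=\rho_y=\rho_k(v),\qquad h=f_y-f_x,\qquad \varphi=F(v)-\Ex_BF,
\]
where $F=\sum_lw_lf_l$. Note that $\langle r\rangle_x=\sigma_x$.

\medskip\noindent\textbf{Step 1: the term $\Delta_U(U)$.}
This is a one-step version of the argument for commuting involutions in \cite[Proposition 5.4]{EM}. Lemma \ref{lazy}(i) gives $\Delta_{P_{e'}}(P_e)\geq0$ for all $e,e'$. Moreover, $\Delta_{P_e}(P_e)=A_{P_e}(P_e\rho,f)\geq A_{P_e}(\rho,f)$. By concavity and (H2),
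\begin{equation}\label{s1}
\Delta_U(U)\geq\sum_e\mu(e)^2A_{P_e}(\rho,f)\geq\frac\gamma\Lambda A_U(\rho,f).
\end{equation}

\medskip\noindent\textbf{Step 2: the term $\Delta_U(T_a)$.}
The kernel $T$ is self-adjoint and commutes with $\tau_e$. Two applications of Jensen's inequality give
\begin{equation}\label{jens}
A_{P_e}(\rho,Tf)\leq\tfrac14\big\langle\theta(\rho,\tau_e\rho),\,T[(\tau_ef-f)^2]\big\rangle_\nu\leq A_{P_e}(\sigma,f).
\end{equation}
Put $V=A_U(\sigma,f)$ and $A_0=A_U(\rho,f)$. Then $A_U(\rho,Tf)\leq V$. Since $a\leq1/4$,
\[
A_U(\rho,T_af)\leq\big((1-a)\sqrt{A_0}+a\sqrt V\big)^2\leq(1-a)A_0+4aA_0+\tfrac a2V .
\]
Also $A_U(T_a\rho,f)\geq(1-a)A_0+aV$. Hence
\begin{equation}\label{s2}
\Delta_U(T_a)\geq\tfrac a2V-4aA_U(\rho,f).
\end{equation}
If $x=(g,B)$ and $e\in H_g$, then $\tau_e$ fixes $x$. The contribution of $x$ to the middle term of \eqref{jens} is then at least $\frac14\nu_x\rho_x\Ex_B(\tau_eF-F)^2$. Summing over $e$ with weights $\mu(e)$ and using (H3), we obtain
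\begin{equation}\label{varF}
\sum_x\nu_x\langle s\varphi^2\rangle_x\leq\frac4\gamma V .
\end{equation}

\medskip\noindent\textbf{Step 3: the term $\Delta_T(U)$.}
Put $G=\sum_e\mu(e)\Delta_T(P_e)$. By concavity,
\begin{equation}\label{s3}
\Delta_T(U)\geq G .
\end{equation}
Fix $e$. Let a prime denote evaluation at $v+e$ in place of $v$, and let a bar denote the mean of the two values. With $r=\rho_k(v)$, $s=\rho_g(v)$ and $h=f_k(v)-f_g(v)$, symmetrization gives $\Delta_T(P_e)=\frac12\sum_{g,k}w_gw_k\Ex J$, where
\[
J=\theta(\bar r,\bar s)\frac{(h-h')^2}4+\Big(\theta(\bar r,\bar s)-\frac{\theta(r,s)+\theta(r',s')}2\Big)\bar h^2\geq0 .
\]
For $x=(g,B)$ and an index $k$, define on $B$
\[
r_*=2(\Ex_B\rho_k+s),\qquad\chi=\big(\xi(r,s)-\xi(r_*,s)\big)_+,\qquad z=\chi h .
\]
If $e\in H_g$, then $s'=s$ and $r_*'=r_*$. We have $z-z'=\bar\chi(h-h')+(\chi-\chi')\bar h$. Lemma \ref{mean}(ii) and concavity give $\bar\chi^2\leq\theta(\bar r,s)$. Together with Lemma \ref{mean}(iv), this yields $(z-z')^2\leq128J$.

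By Markov's inequality, $z$ vanishes on at least half of $B$. Hence $\Ex_Bz^2\leq2\Var_B(z)$. Now (H3) gives
\begin{equation}\label{zbound}
\sum_x\nu_x\langle z^2\rangle_x\leq\frac{512}\gamma G .
\end{equation}

\medskip\noindent\textbf{Step 4: the term $\Delta_T(T_a)$.}
Let $\hat\rho=T_a\rho$. Define
\[
\eta=\eta_{xy}=\frac{\theta(\hat\rho_x,\hat\rho_y)-(1-a)^2\theta(\rho_x,\rho_y)}a,\qquad N=\frac12\sum_x\nu_x\langle\eta h^2\rangle_x .
\]
Expanding the square in $A_T(\rho,T_af)$, we get
\begin{equation}\label{expand}
\Delta_T(T_a)=aN-2a(1-a)A_T(\rho;f,Tf)-a^2A_T(\rho,Tf).
\end{equation}
Write $\hat\rho=(1-a)^2\rho+a\zeta$, where $\zeta=(1-a)\rho+\sigma$. By superadditivity,
\begin{equation}\label{eta0}
\eta\geq\theta(\zeta_x,\zeta_y)\geq\tfrac12\theta(\rho_x+\sigma_x,\rho_y+\sigma_y).
\end{equation}
In particular, $A_T(\rho+\sigma,f)\leq2N$. By \eqref{Tlow} and (H1), Lemma \ref{incr} applies to $T$. It gives
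\begin{equation}\label{second}
A_T(\rho,Tf)\leq2A_T(\rho,f)+2A_T(\rho,Tf-f)\leq36\Lambda N .
\end{equation}

Put $\lambda=\lambda_x=1+\sigma_x/\rho_x$ and $L=L_x=\Lambda+\log\lambda$. We abbreviate $\theta=\theta(r,s)$ and $\xi=\xi(r,s)$. Whenever $T_{xy}>0$,
\begin{equation}\label{eta}
\eta\geq\frac r{4\Lambda},\qquad\eta\geq\frac{\lambda s}{4L},\qquad\eta\geq\frac{\min\{\lambda,1/a\}}{16}\,\xi^2 .
\end{equation}
The first two bounds follow from \eqref{eta0} and Lemma \ref{mean}(i), because $\sigma_x\geq e^{-\Lambda}r$ and $\sigma_y\geq e^{-\Lambda}s=e^{-L}\lambda s$. For the third, use the tangent plane of $\theta$ at $(\hat\rho_x,\hat\rho_y)$ and Lemma \ref{mean}(ii):
\[
\eta\geq\zeta_x\,\partial_1\theta(\hat\rho_x,\hat\rho_y)\geq\frac{\zeta_x}{4\hat\rho_x}\,\xi(\hat\rho_x,\hat\rho_y)^2\geq\frac{(1-a)^2\lambda}{4(1+a\lambda)}\,\xi^2 .
\]

We next bound $\varphi$ with the weight $r$. Since $\varphi=(F-f_k)(v)+h-\langle h\rangle_x$,
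\[
\langle r\varphi^2\rangle_x\leq3\langle r(F-f_k)^2\rangle_x+3\langle rh^2\rangle_x+3\sigma_x\langle h^2\rangle_x .
\]
By Jensen's inequality and \eqref{eta},
\[
\sum_x\nu_x\langle r(F-f_k)^2\rangle_x\leq\sum_{k,l}w_kw_l\Ex\big[\rho_k(f_l-f_k)^2\big]=\sum_x\nu_x\langle rh^2\rangle_x\leq8\Lambda N .
\]
Also $\sigma_x\leq\lambda s\leq4L\eta$ and $L\geq\Lambda$. Therefore
\begin{equation}\label{rphi}
\sum_x\frac{\nu_x}{L_x}\langle r\varphi^2\rangle_x\leq72N .
\end{equation}

\noindent\textbf{Claim.} Let $\delta=1/600$. If $c_0$ is small enough, then for every $x$,
\begin{equation}\label{claim}
\langle\theta|h\varphi|\rangle_x\leq\delta\langle\eta h^2\rangle_x+\frac\delta L\langle r\varphi^2\rangle_x+C\Lambda\langle z^2+s\varphi^2\rangle_x ,
\end{equation}
where $C$ does not depend on $c_0$.

To prove it, choose $C_1\geq128/\delta^2$ such that $16(\log t)^2\leq\delta^2\sqrt t$ for $t\geq e^{C_1}$. Put $C_2=16(1+C_1)/\delta^2$, and require $c_0\leq1/C_2$. Then $1/a\geq C_2\Lambda$.

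\emph{Case 1: $\lambda\leq C_2\Lambda$.} Here $L\leq C\Lambda$. Where $r\geq16r_*$, Lemma \ref{mean}(ii) and (iii) give $\theta\leq\xi\sqrt r$ and $\xi|h|\leq2|z|$. Thus
\[
\theta|h\varphi|\leq2|z|\sqrt r\,|\varphi|\leq\frac\delta Lr\varphi^2+\frac L\delta z^2 .
\]
Where $r<16r_*$, the last bound in \eqref{eta} gives $\theta\leq4\xi\sqrt{r_*}\leq16\sqrt{\eta r_*}$. Thus
\[
\theta|h\varphi|\leq\delta\eta h^2+\frac{64}\delta r_*\varphi^2 .
\]
For fixed $x$, the number $r_*$ depends only on $k$, and $\varphi$ depends only on $v$. Hence $\langle r_*\varphi^2\rangle_x=2\lambda\langle s\varphi^2\rangle_x$, and \eqref{claim} follows.

\emph{Case 2: $\lambda>C_2\Lambda$.} We show that $L\xi^2\leq\delta^2\eta$. If $\log\lambda\leq C_1\Lambda$, this follows from the last bound in \eqref{eta} and the choice of $C_2$. Otherwise $L\leq2\log\lambda$, and we use the first two bounds in \eqref{eta}. Where $r\geq\sqrt\lambda\,s$,
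\[
L\xi^2\leq\frac{4Lr}{(\log(r/s))^2}\leq\frac{32r}{\log\lambda}\leq\frac{128\Lambda}{\log\lambda}\,\eta\leq\delta^2\eta .
\]
Where $r<\sqrt\lambda\,s$,
\[
L\xi^2\leq L\sqrt\lambda\,s\leq\frac{4L^2}{\sqrt\lambda}\,\eta\leq\delta^2\eta .
\]
Consequently $\theta|h\varphi|\leq\xi\sqrt{r+s}\,|h\varphi|\leq\delta\eta h^2+\delta(r+s)\varphi^2/L$. This proves the Claim.

Let $\varphi_g=F-(Tf)_g$, so that $(Tf)_k-(Tf)_g=\varphi_g-\varphi_k$. The function $\theta(\rho_g,\rho_k)(f_k-f_g)$ is antisymmetric in $(g,k)$. Hence
\[
A_T(\rho;f,Tf)=\sum_{g,k}w_gw_k\Ex\big[\theta(\rho_g,\rho_k)(f_k-f_g)\varphi_g\big]=\sum_x\nu_x\langle\theta h\varphi\rangle_x .
\]
Sum \eqref{claim} against $\nu$, and use \eqref{varF}, \eqref{zbound} and \eqref{rphi}. Since $74\delta\leq1/8$,
\[
|A_T(\rho;f,Tf)|\leq\frac N8+\frac{C\Lambda}\gamma(G+V).
\]
Insert this and \eqref{second} into \eqref{expand}, and recall that $a\Lambda/\gamma=c_0$. For small enough $c_0$,
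\begin{equation}\label{s4}
\Delta_T(T_a)\geq\tfrac a2N-\tfrac12(G+V)\geq\tfrac a4A_T(\rho,f)-\tfrac12(G+V).
\end{equation}

\medskip\noindent\textbf{Step 5: conclusion.}
Substitute \eqref{s1}, \eqref{s2}, \eqref{s3} and \eqref{s4} into \eqref{four}. Since $\gamma/\Lambda\geq5a$,
\[
4\Delta_R(R)\geq aA_U(\rho,f)+\tfrac{a^2}4A_T(\rho,f)\geq\tfrac a2A_R(\rho,f).
\]
The coset kernel is $(\Id+R)/2$, so Lemma \ref{lazy}(ii) completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{ops}]
Reversibility is immediate in each case. Write $A=A_P$.

(i) We have $\Delta_P(P)\geq\kappa A(P\rho,f)\geq\kappa A(\rho,Pf)$. Apply Lemma \ref{lazy}(ii).

(ii) The new kernel $\tilde P$ has the same edge weights, and hence the same form $A$. It satisfies $\tilde Pf=Pf-u\cdot(Pf-f)$, where $u=1-\nu/\tilde\nu\in[0,\varepsilon]$. So $\tilde P$ is lazy, and $\tilde P\rho\geq(1-\varepsilon)P\rho$. Laziness of $P$ gives $\rho+P\rho\leq3P\rho$. By Lemma \ref{incr} and the triangle inequality,
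\[
\sqrt{A(\rho,\tilde Pf)}\leq\big(\sqrt{1-\kappa}+\varepsilon\sqrt{24\Lambda}\big)\sqrt{A(P\rho,f)}\leq\frac{1-3\kappa/8}{\sqrt{1-\varepsilon}}\sqrt{A(\tilde P\rho,f)} .
\]
Finally, $(1-3\kappa/8)^2\leq1-3\kappa/5\leq(1-\kappa/2)(1-\varepsilon)$.

(iii) Let $\bar\rho$ and $\bar f$ be the $\pi$-averages over the cells. The functions $P'\rho=P\bar\rho$ and $P'f=P\bar f$ are constant on cells. By Jensen's inequality,
\[
A_{P'}(\rho,P'f)\leq A(\bar\rho,P\bar f)\leq(1-\kappa)A(P\bar\rho,\bar f)\leq(1-\kappa)A_{P'}(P'\rho,f).
\]

(iv) Normalize $\nu_o=1$, and put $\delta=\kappa/4$. Let $r$, $\bar h$ and $\mathcal H$ be the $\nu$-averages over $Y$ of $\rho_y$, $f_y-f_o$ and $(f_y-f_o)^2$. Put
\[
s=\rho_o,\qquad s'=(P'\rho)_o,\qquad\mathcal G=\sum_{z\in X}P_{oz}(f_z-f_o)^2 .
\]
On $X$, we have $P'f=Pf+\beta\bar h\mathbf 1_o$ and $P'\rho=P\rho+\beta(r-s)\mathbf 1_o$. On $Y$, we have $P'f=f_o$ and $P'\rho=s$.

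Laziness gives $(P\rho)_o\geq s/2$. Hence $P'\rho-(1-\delta)P\rho$ is nonnegative on $X$, is at least $\beta r$ at $o$, and is at least $\delta qs\geq\beta s$ at each neighbor of $o$ in $X$. By superadditivity,
\begin{equation}\label{leaflow}
A_{P'}(P'\rho,f)\geq(1-\delta)A(P\rho,f)+\beta\theta(r,s)\mathcal G+\beta\theta(s,s')\mathcal H .
\end{equation}

For the other side, note that $s'\geq\frac12(P\rho)_o+\beta r$. This gives
\[
\beta\theta(r,s)\leq\theta(s,s'),\qquad A(\rho,\mathbf 1_o)\leq\theta(s,(P\rho)_o)\leq2\theta(s,s').
\]
Laziness also gives $(Pf-f)_o^2\leq\mathcal G/2$. Thus the leaf edges contribute to $A_{P'}(\rho,P'f)$ at most
\[
\beta\theta(r,s)\big((Pf-f)_o+\beta\bar h\big)^2\leq\tfrac34\beta\theta(r,s)\mathcal G+3\beta^2\theta(s,s')\mathcal H .
\]
The edges inside $X$ contribute at most
\[
(1+\delta)(1-\kappa)A(P\rho,f)+\frac4\delta\beta^2\theta(s,s')\mathcal H .
\]
Compare the sum with \eqref{leaflow} term by term. We have $(1+\delta)(1-\kappa)\leq(1-\delta)^2$ and $(3+4/\delta)\beta\leq3/4\leq1-\delta$. Hence $P'$ is $\delta$-contractive.
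\end{proof}

\begin{proof}[Proof of Proposition \ref{cells}]
Divide $X$ into the scales $X_k=\{i\colon2^{-k}<\pi_i\leq2^{1-k}\}$, for $1\leq k\leq6m$.

\medskip\noindent\textbf{Claim.} Every nonempty $S\subset X_k$ contains a family of disjoint nonempty sets of size at most $b$ that covers at least $|S|/(8b)$ states. The number of sets is a power of two, and their masses differ by factors of at most $1+m^{-2}$.

\medskip
We obtain disjoint sets with equal sums by removing the core of a sunflower, an idea of Erd\H os and S\'ark\"ozy \cite{ES}. The core is found by the usual density increment; see \cite{ALWZ}.

If $|S|<b$, take one singleton. Otherwise choose disjoint sets $S_1,\dots,S_b\subset S$ of size $q=\lfloor|S|/b\rfloor\geq|S|/(2b)$. Put $u_i=\lfloor2^km^2\pi_i\rfloor\in[m^2,2m^2]$. Then
\begin{equation}\label{round}
u_i\leq2^km^2\pi_i\leq(1+m^{-2})u_i .
\end{equation}
The sum of $u_i$ over a tuple in $S_1\times\dots\times S_b$ takes at most $2bm^2$ values. So it is constant on a set $\mathcal F$ of tuples with density at least $1/(2bm^2)>2^{-b}$.

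Suppose that some state occurs in more than a fraction $2/q$ of the tuples of $\mathcal F$. Keep only these tuples, and delete that coordinate. The sum remains constant, and the density in the smaller product at least doubles. This can happen fewer than $b$ times. We end with a nonempty set of tuples of a common positive length, in which each state occurs in at most a fraction $2/q$ of the tuples.

Take a maximal collection of disjoint tuples from this set. Its union meets every tuple, so it has at least $q/2$ states. Discard at most half of the collection to make its cardinality a power of two. By \eqref{round}, this proves the Claim.

Let $N_k=|X_1\cup\dots\cup X_k|$, with $N_k=0$ for $k\leq0$, and let $N_k^*=\max\{N_k,1\}$. In scale $k$, apply the Claim repeatedly to the uncovered states, until at most $N_{k-b}/(12m)$ of them remain. After $j$ applications, at most $N_ke^{-j/(8b)}$ remain. The total number of families is therefore at most
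\[
\sum_{k=1}^{6m}\Big(1+8b\log\frac{12mN_k^*}{N_{k-b}^*}\Big)\leq6m+48bm\log(12m)+8b^2\log n\leq Cmb^2 ,
\]
because the logarithms of the ratios $N_k^*/N_{k-b}^*$ telescope.

It remains to place the uncovered states. For every $k$, the scales up to $k$ contain at most $N_{k-b}/2\leq N_k/2$ of them. Hence the scales up to $k-b$ contain at least $N_{k-b}/2$ covered states. Proceeding in order of increasing $k$, we can assign to each uncovered state of scale $k$ a distinct covered state of scale at most $k-b$. The ratio of their masses is at most $2^{1-b}\leq m^{-2}$. Add each uncovered state to the set containing its partner. The resulting cells have at most $2b$ states. Within a family, their masses differ by factors of at most $(1+m^{-2})^2\leq1+3m^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The kernel $P_{ij}=\pi_j$ is $1$-contractive. After adjusting $c$ and $C$, we may therefore assume that $n$ is large. Recall $m$ and $b$ from \eqref{mb}.

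\medskip\noindent\textbf{Step 1: the subspaces.}
Write $\Omega=\mathbb F_2^m$ as a direct sum of blocks,
\[
\Omega=W_1\oplus\dots\oplus W_p\oplus\ell_1\oplus\dots\oplus\ell_b .
\]
The $\ell_i$ are lines. The spaces $W_1,\dots,W_{p-1}$ have dimensions $1,2,\dots,2^{p-2}$, and $1\leq\dim W_p\leq2^{p-1}$. There are at most $2b$ blocks.

Every integer $0\leq j\leq m-b$ is the total dimension of some of the $W_i$. Let $H^{(j)}$ be the sum of all the other blocks. For $j=m-b+i$ with $1\leq i\leq b$, let $H^{(j)}=\ell_{i+1}\oplus\dots\oplus\ell_b$. Then $H^{(j)}$ has codimension $j$. For $j\leq j'$,
\begin{equation}\label{nest}
H^{(j')}\subset H^{(j)}\qquad\text{or}\qquad\operatorname{codim}\big(H^{(j)}\cap H^{(j')}\big)\leq m-b .
\end{equation}

In each block, of dimension $k$ say, choose a list of $8k$ vectors such that every nonzero linear functional on the block equals $1$ on at least a quarter of the list. This is the standard random construction of expanding generators; compare \cite{AR}. By Hoeffding's inequality, a random list fails with probability at most $2^ke^{-k}<1$. Let $\mu$ choose a uniform block, and then a uniform entry of its list. Its support has at most $8m$ elements and spans $\Omega$.

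Put $\gamma=1/(16b)$ and $\Lambda=6m$. Every atom of $\mu$ has mass at least $1/(16bm)$, so (H2) holds. A nontrivial character of $H^{(j)}$ is nontrivial on one of its blocks. It therefore equals $-1$ on a subset of $H^{(j)}$ with $\mu$-measure at least $1/(8b)$. Expanding in characters gives (H3) for every $H^{(j)}$.

\medskip\noindent\textbf{Step 2: the kernel.}
Apply Proposition \ref{cells}. If family $g$ has $2^j$ cells, then $j\leq m$. Put $H_g=H^{(j)}$, and identify these cells with the cosets of $H_g$ in any way. Let $\tilde\nu_x$ be the $\pi$-mass of the cell $x$, and let $\nu^0_x$ be the smallest cell mass in its family. Normalize $\nu^0$ to a probability vector $\nu$. Then $\nu$ has the form in Definition \ref{coset}, and $\nu\geq\nu^0\geq e^{-\Lambda}$. So (H1) holds.

By Proposition \ref{model}, the coset kernel with $a=c_0/(96bm)$ is $(a/40)$-contractive. It is lazy and irreducible. By \eqref{Tlow} and (H2), each nonzero entry in column $y$ is at least $a\nu_y/8\geq e^{-2\Lambda}$.

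We now use Proposition \ref{ops}. We have $\nu^0\leq\tilde\nu\leq(1+3m^{-2})\nu^0$ and $m^{-2}=o(a/\sqrt\Lambda)$. So we may reweight from $\nu^0$ to $\tilde\nu$. We then split the cells into their states, and apply holding. This gives a lazy $(a/400)$-contractive kernel on $X$, reversible with respect to $\pi|_X$. Each nonzero entry in column $j$ is at least $a\pi_j/32$.

Let $o$ be a heaviest state, so that $\pi_o\geq1/n$ and $o\in X$. The set $Y=I\setminus X$ has mass $\beta\pi_o$ with $\beta\leq n^22^{-6m}\leq64n^{-4}$. Attach its states as leaves at $o$, using Proposition \ref{ops}(iv) with $q=a/(32n)$. The final kernel is irreducible, $\pi$-reversible and $(a/1600)$-contractive. Since $a\geq c/(\log n\,\log\log n)$, Lemma \ref{conv} and \eqref{decay} give the curvature and convergence bounds.

\medskip\noindent\textbf{Step 3: the number of edges.}
There are at most $n$ leaf edges. Edges inside cells and edges coming from $U$ give each state at most $2b(8m+1)$ neighbors.

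Consider the edges coming from $T$ between families $g$ and $k$, where $\dim H_k\leq\dim H_g$. If $H_k\subset H_g$, then each state of family $k$ is joined to exactly one cell of family $g$. All such pairs of families give at most $2bKn$ edges. For any other pair, \eqref{nest} shows that at most $2^{m-b}\leq n/m^3$ pairs of cosets intersect. These pairs of families give at most $4b^2K^2n/m^3$ edges. Since $K\leq Cmb^2$, the total is at most $Cnmb^3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
We compare the decay of the KL divergence with the growth of the entropy of the heat kernel. A similar entropy growth estimate under Bakry--\'Emery curvature appears in \cite{DLZ}.

We may assume $\kappa=\Ric(P)>0$. Taking $\rho=1$ shows that $\kappa\leq2$. Let $p_x^t=e^{tQ}(x,\cdot)$, and let $S(t)$ be the Shannon entropy of $p_x^t$, averaged over uniform $x$. By \eqref{decay}, $\log n-S(t)\leq e^{-2\kappa t}\log n$. The function $S$ is nondecreasing, and
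\begin{equation}\label{Slow}
S(t)\geq\tfrac12\log n\qquad\text{for }t\geq1/\kappa .
\end{equation}
In unit time, the stationary chain takes a Poisson number of $P$-steps with mean one. This number has entropy less than $2$. Each step has conditional entropy at most $\frac1n\sum_x\log(1+\deg x)\leq\log(1+2d)$. Hence $S(1)\leq2+\log(1+2d)$. The chain rule gives $S(j)\leq jS(1)$ for $j\in\mathbb N$. Taking $j=\lceil1/\kappa\rceil\leq3/\kappa$ proves the first bound.

For the second, we use the reverse Poincar\'e inequality \cite[Theorem 3.5]{EF}. It states that if $\Ric(P)\geq0$, then for every probability density $\rho\geq0$ and every function $\psi$,
\[
2t\,A_P(\rho,e^{tQ}\psi)\leq\langle\psi^2,e^{tQ}\rho\rangle_\pi-\langle(e^{tQ}\psi)^2,\rho\rangle_\pi .
\]
Fix an edge $\{x,y\}$, a time $t>0$, and $0<u<1$. Choose
\[
\rho=n\big((1-u)\mathbf 1_x+u\mathbf 1_y\big),\qquad\psi=\frac{p_y^t-p_x^t}{(1-u)p_x^t+up_y^t}.
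\]
Both $\langle\psi^2,e^{tQ}\rho\rangle_\pi$ and $e^{tQ}\psi(y)-e^{tQ}\psi(x)$ equal
\[
\mathcal J_u=\sum_z\frac{(p_y^t(z)-p_x^t(z))^2}{(1-u)p_x^t(z)+up_y^t(z)} .
\]
Thus $2tP_{xy}\sqrt{u(1-u)}\,\mathcal J_u\leq1$. Integrating over $u$ gives
\[
P_{xy}\sum_z\big(p_y^t(z)-p_x^t(z)\big)\log\frac{p_y^t(z)}{p_x^t(z)}\leq\frac2t .
\]
By the backward equation, $nS'(t)$ is the sum of the left side over all edges. Hence $S'(t)\leq2d/t$. With \eqref{Slow}, we obtain
\[
\tfrac12\log n\leq S(2/\kappa)\leq4d+2d\log(2/\kappa).
\]
That is, $\kappa\leq2e^2n^{-1/(4d)}$.
\end{proof}

\section{Examples}\label{sec5}
The examples below give the benchmark for Theorem \ref{main}, explain our measure of sparsity, and treat larger edge budgets.

\begin{example}[Hypercube]
Let $\pi$ be uniform on $n=2^m$ states. The simple random walk on $\{0,1\}^m$ has $nm/2$ edges and curvature $2/m$ \cite{EM}. Theorem \ref{main} matches both numbers for every target, up to powers of $\log m$.
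\end{example}

\begin{example}[One heavy state]\label{exdeg}
Let $\pi_1=1/2$, and let $\pi_i=1/(2n-2)$ for $i>1$. Every sampler satisfies $\omega_{1i}\leq\pi_i$. The test function $\mathbf 1_{\{1\}}$ shows that the spectral gap is at most $2\deg(1)/(n-1)$. The curvature is at most the gap, as one sees by taking $\rho=1$. So inverse polylogarithmic curvature forces a state of nearly linear degree.
\end{example}

\begin{example}[Targets without heavy states]\label{exflat}
Suppose that $\max_i\pi_i\leq D/n$. Let $q$ be an integer with $CD(\log n)^2\leq q\leq\sqrt n$, where $C$ is large. We construct an irreducible $(c\log q/\log n)$-contractive sampler with at most $nq^4$ edges.

Let $q^k$ be the largest power of $q$ not exceeding $n/q$. Deal the states cyclically, in decreasing order of mass, into cells indexed by $\mathbb Z_q^k$. Each cell has at most $q^2$ states. The cell masses differ by at most $D/n$, and hence by factors of at most $1+2D/q$.

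On $\mathbb Z_q^k$, let $R_i$ resample coordinate $i$ uniformly with probability $1/2$, and hold otherwise. Lemma \ref{lazy}(i) and concavity give $\Delta_{R_j}(R_i)\geq0$. Moreover, $R_i\rho\geq\rho/2$, and $R_i$ halves differences in direction $i$. So $\Delta_{R_i}(R_i)\geq\frac14A_{R_i}(\rho,f)$. For $R=\frac1k\sum_iR_i$, we get $\Delta_R(R)\geq A_R(\rho,f)/(4k)$.

By Lemma \ref{lazy}(ii), the kernel $(\Id+R)/2$ is $1/(20k)$-contractive. Its nonzero entries are at least $1/(4kq)$. The lower bound on $q$ allows us to reweight and then split, by Proposition \ref{ops}. The result is $1/(40k)$-contractive, and its degrees are at most $kq^3\leq q^4$.

Together with Theorem \ref{upper}, this shows that the best curvature for the uniform target with $dn$ edges has order exactly $\log d/\log n$, for $C(\log n)^8\leq d\leq n$.
\end{example}

\section{Discussions}\label{sec6}
Theorem \ref{main} shows that a sparse sampler with positive entropic curvature requires no product structure, log-concavity or weak dependence of the target. Like the generator of \cite{LL}, the construction uses the whole vector $\pi$ and may place an edge between any two states. It does not give an efficient algorithm for targets that are specified implicitly on exponentially large spaces.

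Two questions remain open. The first concerns the powers of $\log\log n$. We do not know whether every target admits $O(n\log n)$ edges with curvature $c/\log n$. Our loss in curvature comes from sharing the translation rate among $O(\log\log n)$ blocks, and our loss in sparsity comes from Proposition \ref{cells}.

The second concerns constant curvature. By Theorem \ref{upper}, it requires $n^{1+\varepsilon}$ edges for some $\varepsilon>0$. By Example \ref{exflat}, any $\varepsilon>0$ suffices when $\max_i\pi_i\leq n^{-1+o(1)}$. We do not know whether the same holds for every target.

\end{document}
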